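\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Adv}{\mathsf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\occ}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Proj}{Proj}

\title{Near-Global Optimality of Modular Deterministic Policy Gradient for Temporal Logic Planning under Gaussian Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modular deep deterministic policy gradient (DDPG) learns a controller for a linear temporal logic (LTL) task with one actor and one replay buffer per automaton state. We analyze its actor update in function space, with an exact or polynomially accurate critic, for plants in which the action shifts the mean of a Gaussian disturbance. The dynamics and labels are otherwise only measurable. Suppose the action moves this mean by at most $\kappa$ standard deviations, and a competing policy runs for $H$ steps on average. We show that every fixed point of the update is within $3\kappa^2\sqrt H$ of the competitor, and that this order is sharp. For control-affine systems with noise in the input directions, the bound vanishes with the control step. If, in addition, the passive plant mixes between two readings of the labels, modular replay approaches this accuracy from every initialization, at a polynomial rate that depends on the task only through $H$. This yields a guarantee on the satisfaction probability of every LTL formula. With one shared buffer and bounded learning rates, the same update can need exponentially many iterations. Finally, for discounted rewards and Lipschitz diffusions on a fixed torus, a model-free version with piecewise constant actors and automaton restarts needs polynomially many episodes. The training of neural networks is not analyzed.
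\end{abstract}

\section{Introduction}

Motion planning with temporal logic asks for a feedback controller whose trajectories satisfy a given formula with the highest possible probability. When the dynamics are unknown, the usual approach has two steps. The formula is translated into an automaton that issues rewards, and a reinforcement learning (RL) algorithm then maximizes the return on the product of the plant and the automaton. Most of the theory concerns the first step and assumes that the second one finds a global optimum.

For continuous states and actions, Cai, Hasanbeig, Xiao, Abate and Kan \cite{Cai} carry out the second step with modular DDPG, in which every automaton state has its own actor, critic and replay buffer. They report full success on tasks where standard DDPG never succeeds, and they leave the analysis of the optimizer open. There are two reasons to doubt that such a method can be reliable. First, DDPG moves each action along the gradient of the action-value function, and obstacles and logical constraints make that function non-concave. Second, the automaton states that decide the task may be exponentially rare in the data.

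In this work, we show that actuator noise and a fast control loop overcome the first difficulty. We then show that modular replay overcomes the second, as far as the number of gradient steps is concerned.

\textbf{Related works:} The modular architecture originates in \cite{Yuan,Hasanbeig}, and reward machines \cite{Icarte} use a similar decomposition. The reward of \cite{Cai} adapts that of \cite{Bozkurt}. On finite Markov decision processes (MDPs), optimal LTL policies can be learned in the limit \cite{Le}.

Guarantees for deterministic policy gradient \cite{Silver,Lillicrap} typically give stationarity \cite{Kumar}, or derive global optimality from an assumption that excludes bad stationary points \cite{Bhandari,Montenegro}. The closest analysis is that of Ju and Lan \cite{JuLan}, who study statewise proximal updates on general spaces. They obtain global convergence when the regularized action-value function is concave, and stationarity otherwise. For Gaussian dynamics, \cite{Han} enforces concavity with a sufficiently strong regularizer. Global results are also known for entropy-regularized stochastic policies \cite{Zhu}.

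In continuous time, the Hamiltonian of a control-affine system is affine in the action, and this classical fact motivates our approach. Convergence in that setting is known for sufficiently convex costs \cite{Reisinger} and for randomized policies with entropy annealing \cite{Sethi}. A deterministic gradient formula is given in \cite{Cheng}. These results do not bound the loss at a local optimum of a sampled system with a discontinuous objective.

The effect of rarely visited states is well understood for finite MDPs. Ordinary policy gradient pays a distribution mismatch coefficient, which can be exponential, while natural policy gradient avoids it by normalizing at every state \cite{Kakade,Agarwal}. Our lower bound for shared replay adapts the vanishing-gradient examples of those papers. We also use their performance difference identity, a total variance argument in the manner of \cite{Azar}, and the elementary Gaussian case of Wang's Harnack inequality \cite{Wang}.

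\textbf{Contributions:} All results assume Gaussian actuator noise (Assumption~\ref{as:noise}). None assumes concavity, gradient domination or regularization.
\begin{itemize}
\item Theorem~\ref{thm:global} bounds the suboptimality of the function-space actor update. Its limiting error is $3\kappa^2\sqrt H$, independently of the dimension, the labels and the automaton. Theorem~\ref{thm:tight} gives a matching lower bound. Summing the curvature error over the horizon would give only $\kappa^2H$, which does not decrease when the control loop is made faster.
\item Theorem~\ref{thm:modular} treats modular replay when the passive plant mixes (Assumption~\ref{as:mix}). Normalizing once per automaton state removes the dependence of the mismatch coefficient on the task, even when the data are stale. Corollary~\ref{cor:ltl} turns this into a guarantee on the satisfaction probability of any LTL formula. Theorem~\ref{thm:sample} gives a model-free version for plants that can be finely partitioned.
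\item Theorem~\ref{thm:shared} gives tasks on which modular replay succeeds in polynomially many iterations, whereas shared replay with bounded learning rates needs exponentially many.
\end{itemize}

\section{Preliminaries}

\subsection{Continuous Labeled MDP and Product MDP}

The plant has a Borel state space $S$, a compact convex action set $A\subset\R^m$ of diameter $D$, and a measurable labeling $L:S\to\Sigma$ into a finite alphabet. Time is divided into \emph{periods} of $N\ge1$ control steps. The label is read at the start of each period, and LTL formulas are evaluated on the readings $\ell_0\ell_1\ldots$. The case $N=1$ is the setting of \cite{Cai}. A larger $N$ refines the control loop without changing the meaning of the formula.

\begin{defn}
A \emph{monitor} is a deterministic finite automaton $(\cQ,\Sigma,\delta,q_0)$ with a reward $R:\cQ\to[0,1]$ and a discount $\gamma:\cQ\to[0,1]$ such that $R+\gamma\le1$. Its state during period $n$ is $q_n$, where $q_{n+1}=\delta(q_n,\ell_n)$. The return is $\sum_{n}R(q_n)\prod_{n'<n}\gamma(q_{n'})$.
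\end{defn}

For an automaton without $\epsilon$-transitions, the construction of \cite{Cai} is a monitor. Its states are the automaton states paired with the tracking frontier, with $(R,\gamma)=(1-r_F,r_F)$ on accepting states and $(0,\gamma_F)$ elsewhere. We use one module per monitor state.

The product MDP has states $x=(q,z)\in X=\cQ\times Z$. Here $z=(s,\ell,i)$ consists of the plant state, the latest reading and the phase $i\in\{0,\ldots,N-1\}$. We represent discounting by stopping. At the end of a period with monitor state $q$, the episode stops with outcome $\top$ with probability $R(q)$, and with outcome $\bot$ with probability $1-R(q)-\gamma(q)$. The expected return $U(\xi)$ of a policy $\xi$ is then the probability of $\top$.

Policies may be randomized and history dependent. An \emph{actor} is a measurable map $\pi:X\to A$. Let $\tau$ be the number of control steps in an episode. Throughout, we assume that $\E\tau\le\bar H<\infty$ for all policies and initial states. If $\max\gamma<1$, one can take $\bar H=N/(1-\max\gamma)$.

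For a bounded function $v$ on $X\cup\{\top,\bot\}$, let $P_av(x)$ be its expectation one step after action $a$ is taken in $x$. For an actor $\pi$, let $V^\pi(x)$ be the probability of $\top$ from $x$, with $V^\pi(\top)=1$ and $V^\pi(\bot)=0$. Put $Q^\pi(x,a)=P_aV^\pi(x)$.

\subsection{Deterministic Policy Gradient with Replay}

Given the current actor $\pi_j$, DDPG takes an ascent step on $\pi\mapsto\int Q^{\pi_j}(x,\pi(x))\,\rho(dx)$, where $\rho$ is the law from which minibatches are drawn. Fix a probability measure $\nu$ on $Z$ and regard each $\pi(q,\cdot)$ as an element of $L^2(\nu)$. The gradient is the density of $\rho$ times
\[
g_j(x)=\nabla_aQ^{\pi_j}(x,a)\big|_{a=\pi_j(x)} .
\]
The projected step therefore has the form
\begin{equation}
\pi_{j+1}(x)=\Proj_A\big(\pi_j(x)+\lambda_j(x)\,\beta^{-2}g_j(x)\big),\qquad \lambda_j:X\to[0,1].
\label{eq:update}
\end{equation}
The constant $\beta$ is defined in Assumption~\ref{as:noise}. Its square bounds the curvature of $Q^{\pi_j}(x,\cdot)$, and we clip the step size at the corresponding value $\beta^{-2}$.

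Write the law of the data as $\rho_j(q)\rho_{j,q}(dz)$, and let $\eta_j$ be the learning rate. Modular replay draws a separate minibatch from each conditional law $\rho_{j,q}$. Shared replay draws one minibatch from the joint law. Thus
\begin{align}
\text{modular:}\quad \lambda_j(q,z)&=\min\Big\{1,\ \eta_j\,\tfrac{d\rho_{j,q}}{d\nu}(z)\Big\},\label{eq:modular}\\
\text{shared:}\quad \lambda_j(q,z)&=\min\Big\{1,\ \eta_j\,\rho_j(q)\,\tfrac{d\rho_{j,q}}{d\nu}(z)\Big\}.\label{eq:shared}
\end{align}
Shaping by a bounded potential on $X$ changes $Q^\pi$ by a function of $x$ alone, so it does not affect \eqref{eq:update}.

\section{Problem Statement}

\begin{assum}[Gaussian actuator noise]\label{as:noise}
The next plant state is drawn from a measurable kernel $P_S(\cdot\mid s,i,y)$, where
\[
y=\theta(s,a)+w,\qquad \theta(s,a)=b(s)+B(s)a,
\]
and $w$ is a fresh standard Gaussian vector. The functions $b$ and $B$ are measurable, and $\|B(s)\|\le\beta$. We put $\kappa=\beta D$ and $K=\kappa\sqrt N$.
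\end{assum}

The kernel $P_S$ is arbitrary, so the plant may be underactuated or discontinuous. The product MDP inherits the same form: its next state, or the outcome, depends on $a$ only through $y$.

\begin{assum}[Passive mixing]\label{as:mix}
We have $|\theta(s,a)|\le\kappa$ for $a\in A$. There are a probability measure $\mu_0$ on $S$ and a constant $\Lambda\ge1$ with the following property. If the plant is driven by $y=w$ for one period, from any state, the law of its final state lies between $\mu_0/\Lambda$ and $\Lambda\mu_0$. Episodes start from $s_0\sim\mu_0$.
\end{assum}

Assumption~\ref{as:mix} involves neither the task nor an optimal policy. The main example is the sampled control-affine diffusion
\begin{equation}
s'=s+\tfrac1N\big(f(s)+G(s)a\big)+\tfrac1{\sqrt N}\,w
\label{eq:euler}
\end{equation}
with bounded measurable $f$ and $G$. Here $\theta=(f+Ga)/\sqrt N$, and one can take
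\[
K=\max\{\sup|f+Ga|,\ D\sup\|G\|\}
\]
for every $N$. On a torus, Assumption~\ref{as:mix} holds with $\mu_0$ uniform and with $\Lambda$ depending only on the torus. Assumption~\ref{as:noise} also holds, with $K$ independent of $N$, when the noise term is $G(s)w/\sqrt N$.

\begin{problem}
Given a task, an arbitrary initial actor $\pi_0$ and any competing policy $\xi$, bound $U(\xi)-U(\pi_k)$ for the iteration \eqref{eq:update}, under modular and under shared replay.
\end{problem}

\section{Gradient Analysis}

This section uses only Assumption~\ref{as:noise}. Fix an initial distribution and a competing policy $\xi$, and write
\[
\occ{F}=\E^\xi\sum_{t<\tau}F(x_t,a_t),\qquad H=\occ1,\qquad T=H/N .
\]
Thus $H$ and $T$ are the expected duration of $\xi$ in steps and in periods. For every bounded measurable $v$, telescoping gives
\begin{equation}
\occ{P_av-v}=\E^\xi v(x_\tau)-\E v(x_0).
\label{eq:dynkin}
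\end{equation}

\subsection{Properties of the Noisy Product MDP}

The first lemma measures the non-concavity of an action-value function by the standard deviation of the next value.

\begin{lem}\label{lem:gauss}
Let $v$ take values in $[0,1]$, fix $x$, and put $F(a)=P_av(x)$. Let $\sigma(a)^2=P_a(v^2)(x)-F(a)^2$.
\begin{enumerate}
\item[(a)] On $\R^m$ we have $|\nabla F|\le\beta\sqrt F\le\beta$ and $\|\nabla^2F\|\le\beta^2/\sqrt2$.
\item[(b)] If $\kappa\le1$ and $a,a'\in A$, then
\[
F(a)-F(a')\le\sqrt2\,\kappa\,\sigma(a),\qquad
F(a)-F(a')\le\nabla F(a')\cdot(a-a')+\sqrt2\,\kappa^2\sigma(a).
\]
\item[(c)] If $a,a'\in A$, $c>0$ and $p=c/(1+c)$, then $P_a(v^p)(x)\le e^{c\kappa^2/2}\,(P_{a'}v(x))^p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi(y)\in[0,1]$ be the expectation of $v$ at the next state given $y$, so that $F(a)=\E\psi(\theta(s,a)+w)$. Differentiating the Gaussian density gives
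\[
\nabla F=B^\top\E[\psi w],\qquad \nabla^2F=B^\top\E[(\psi-\tfrac12)(ww^\top-I)]B .
\]
Part (a) follows from the Cauchy--Schwarz inequality in each direction.

For (b), let $h=\theta(s,a)-\theta(s,a')$ and $t=|h|^2\le\kappa^2\le1$. Take expectations with $y=\theta(s,a)+w$. The likelihood ratio of $a'$ to $a$ is $W=\exp(-h\cdot w-t/2)$, so
\[
F(a')=\E[\psi W],\qquad \nabla F(a')\cdot(a-a')=\E[\psi W(h\cdot w+t)].
\]
We must therefore bound $\E[\psi Y_1]$ and $\E[\psi Y_2]$, where $Y_1=1-W$ and $Y_2=1-W(1+h\cdot w+t)$. Both variables have mean zero. The identity $\E[W^2\chi(h\cdot w)]=e^t\,\E\chi(h\cdot w-2t)$ for polynomials $\chi$ gives
\[
\E Y_1^2=e^t-1\le(e-1)t,\qquad
\E Y_2^2=e^t(1-t+t^2)-1=\sum_{n\ge2}\frac{(n-1)^2}{n!}t^n\le(e-1)t^2 .
\]
Since $\operatorname{Var}\psi\le\sigma(a)^2$, the Cauchy--Schwarz inequality proves (b).

For (c), the likelihood ratio of $a$ to $a'$ has $(1+c)$-th moment $e^{c(1+c)t/2}$ under $a'$. Apply H\"older's inequality with exponents $1+c$ and $1/p$.
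\end{proof}

The gains made by the learner have a bounded sum along its own trajectories. The next lemma transfers this bound to the trajectories of $\xi$. The cost is linear in $\kappa^2H$, whereas a change of measure over the whole episode would be exponential in it.

\begin{lem}\label{lem:transfer}
For $j<k$, let $\pi_j'$ be an actor, let $r_j:X\to[0,\infty)$ be measurable, and put $v_j(x)=\E_x^{\pi_j'}\sum_{t<\tau}r_j(x_t)$. If $\sum_{j<k}v_j\le1$ on $X$, then
\[
\sum_{j<k}\occ{r_j}\le2e\,\big(1+\kappa^2H\ln(ek)\big).
\]
\end{lem}

\begin{proof}
Let $c=\ln(ek)$ and $p=c/(1+c)\ge1/2$. If $c\kappa^2>2$, the claim follows from $\sum_jr_j\le\sum_jv_j\le1$. Otherwise $e^{c\kappa^2/2}\le1+c\kappa^2$.

Set $v_j=0$ at both outcomes, so that $P_{\pi'_j(x)}v_j(x)=v_j(x)-r_j(x)$. The derivative of $t^p$ is at least $p$ on $(0,1]$. Hence Lemma~\ref{lem:gauss}(c) gives, for every $a\in A$,
\[
P_a(v_j^p)\le(1+c\kappa^2)(v_j-r_j)^p\le v_j^p-p\,r_j+c\kappa^2v_j^p .
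\]
Applying \eqref{eq:dynkin} to $v_j^p$ yields $p\occ{r_j}\le\E v_j^p(x_0)+c\kappa^2\occ{v_j^p}$. By concavity, $\sum_jv_j^p\le k^{1-p}\le e$ at every state. Summing over $j$ proves the claim.
\end{proof}

\subsection{Global Error Bound}

\begin{thm}\label{thm:global}
Let Assumption~\ref{as:noise} hold, let $k\ge1$, and put $\varepsilon_0=1/(k^2\bar H)$. Let $\pi_0,\ldots,\pi_k$ be actors such that each $\pi_{j+1}(x)$ is within distance $\varepsilon_0/\beta$ of the right side of \eqref{eq:update}. Suppose that $u\in(0,1]$ and $\omega\ge0$ satisfy $\occ{\one\{\lambda_j<u\}}\le\omega H$ for all $j<k$. Then
\[
U(\xi)-U(\pi_k)\le3\kappa^2\sqrt H+3\kappa\sqrt{\omega H}+\frac{24\,(1+\kappa^2H)\ln(ek)}{\sqrt{uk}} .
\]
\end{thm}

The proof is given in Appendix~\ref{app:global}. The tolerance covers errors in fitting the actor. It also covers an error of up to $\beta\varepsilon_0$ in the critic's gradient, because the projection is nonexpansive.

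\begin{cor}\label{cor:fixed}
Under Assumption~\ref{as:noise}, every fixed point $\pi$ of \eqref{eq:update} with positive step sizes satisfies
\[
U(\xi)-U(\pi)\le3\kappa^2\sqrt H=3K^2\sqrt{T/N}.
\]
\end{cor}

\begin{proof}
The fixed point condition says that $g(x)\cdot(a-\pi(x))\le0$ for all $a\in A$, whatever the positive step size. Apply Theorem~\ref{thm:global} with $\lambda_j\equiv1$, $u=1$ and $\omega=0$, and let $k\to\infty$.
\end{proof}

For the system \eqref{eq:euler} and a fixed duration $T$, this error is $O(N^{-1/2})$, however the regions are shaped and however large the automaton is.

\section{Learning-based Control Synthesis}

We now add Assumption~\ref{as:mix} and show that modular replay satisfies the step size condition of Theorem~\ref{thm:global} for every task.

\subsection{Modular Replay}

\begin{defn}
Consider the law of $z$ at a uniformly chosen step of a period, under any nonanticipative choice of actions in $A$. The period either starts from $\mu_0$, or is the second of two consecutive periods begun in an arbitrary state. Such laws, and their mixtures, are called \emph{admissible}.
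\end{defn}

Let $\mu$ be the law of $z$ at a uniformly chosen step of a passive period started from $\mu_0$. We take any $\nu$ with $\mu\ll\nu$.

\begin{lem}\label{lem:cover}
Let Assumptions~\ref{as:noise} and~\ref{as:mix} hold.
\begin{enumerate}
\item[(a)] For every policy and every monitor state $q$ that it visits with positive probability, the occupation measure conditioned on $q$ is admissible.
\item[(b)] Admissible laws are equivalent to $\mu$. Any two of them satisfy $\rho'(E)\le\Lambda^2e^{10K^2}\rho(E)^{2/3}$ for all measurable $E\subseteq Z$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Draw the random numbers used for stopping in advance, independently of the plant. For $n\ge1$, consider the event that period $n$ takes place and $q_n=q$. It is determined by these numbers and by $\ell_0,\ldots,\ell_{n-1}$, and the last of these is read at the \emph{start} of period $n-1$. Conditioning on the event therefore leaves the noise in periods $n-1$ and $n$ unchanged, so period $n$ contributes an admissible law. Period $0$ starts from $\mu_0$. The conditional occupation measure is a mixture of these contributions.

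(b) First let $\rho$ be one of the unmixed laws. Let $\rho^0$ be the law obtained when $y=w$ at every step. Assumption~\ref{as:mix} gives $\mu/\Lambda\le\rho^0\le\Lambda\mu$.

The likelihood ratio of the controlled process to the passive one is $\prod_t\exp(\theta_t\cdot y_t-|\theta_t|^2/2)$. It has at most $2N$ factors, and $|\theta_t|\le\kappa$. By successive conditioning, its sixth moment under the passive law is at most $e^{30K^2}$. The same holds for its reciprocal under the controlled law. H\"older's inequality gives
\begin{equation}
\rho(E)\le e^{5K^2}\big(\Lambda\mu(E)\big)^{5/6},\qquad \mu(E)\le\Lambda e^{5K^2}\rho(E)^{5/6}.
\label{eq:holder}
\end{equation}
These inequalities confine $\rho(E)$ to an interval determined by $\mu(E)$, so they extend to mixtures. Combine the first for $\rho'$ with the second for $\rho$, and use $25/36\ge2/3$.
\end{proof}

By part (a), the law of each modular buffer is admissible, whichever past or exploratory policies produced the data.

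\begin{thm}\label{thm:modular}
Let Assumptions~\ref{as:noise} and~\ref{as:mix} hold. Run \eqref{eq:update} from any actor with the modular rule \eqref{eq:modular}, learning rates $\eta_j\ge1$ and any admissible laws $\rho_{j,q}$. The errors of Theorem~\ref{thm:global} are allowed. Then, for every policy $\xi$ with an expected duration of $T$ periods,
\begin{equation}
U(\xi)-U(\pi_k)\le3K^2\sqrt{\frac TN}+26\,\Lambda e^{5K^2}(1+K^2T)\,\frac{\ln(ek)}{k^{1/5}} .
\label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
Let $u=k^{-3/5}$ and $E_{j,q}=\{z:\lambda_j(q,z)<u\}$. The density of $\rho_{j,q}$ is below $u$ on this set, so $\rho_{j,q}(E_{j,q})\le u$. By Lemma~\ref{lem:cover}, the occupation measure of $\xi$ conditioned on $q$ gives the set mass at most $\omega=\Lambda^2e^{10K^2}u^{2/3}$. Summing over $q$ yields $\occ{\one\{\lambda_j<u\}}\le\omega H$.

Now apply Theorem~\ref{thm:global}. We have $\kappa^2H=K^2T$ and $u^{1/3}=(uk)^{-1/2}=k^{-1/5}$. Finally, use $K\sqrt T\le(1+K^2T)/2$.
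\end{proof}

The factor $\Lambda e^{5K^2}$ describes a single period of the plant. The task enters \eqref{eq:main} only through $T$, and $T\le1/(1-\max\gamma)$ for discounted rewards.

\subsection{Satisfaction Probability}

Let $\phi$ be any LTL formula. It is recognized by a deterministic Rabin automaton \cite{Baier}. Let $\Sigma_0$ be the set of letters of positive $\mu_0$-probability, and consider the transition graph of the automaton restricted to $\Sigma_0$. Call a bottom strongly connected component (BSCC) of this graph accepting if its set of states satisfies the Rabin condition. Define a monitor by setting $(R,\gamma)=(1,0)$ in accepting BSCCs, $(0,0)$ in the other BSCCs, and $(0,1)$ elsewhere.

\begin{cor}\label{cor:ltl}
Let Assumptions~\ref{as:noise} and~\ref{as:mix} hold. For this monitor, $\bar H$ is finite and $U(\xi)=\Pr^\xi(\phi)$ for every policy. Hence the right side of \eqref{eq:main} bounds $\Pr^\xi(\phi)-\Pr^{\pi_k}(\phi)$, where $T-1$ is the expected number of periods that $\xi$ takes to reach a BSCC.
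\end{cor}

\begin{proof}
Apply the argument for \eqref{eq:holder} to the final plant state of one period. Given the history up to a reading, the next reading lies in $\Sigma_0$ almost surely. It equals each letter of $\Sigma_0$ with a probability bounded below uniformly over policies.

A BSCC is therefore reached in uniformly bounded expected time. If the run is continued forever, it almost surely stays in that BSCC and visits each of its states infinitely often. Thus, almost surely, $\phi$ holds exactly when that BSCC is accepting.
\end{proof}

\begin{rem}
Under Assumption~\ref{as:mix}, no policy can avoid a region of positive $\mu_0$-measure forever. For surveillance tasks with such a requirement, the informative objective is the discounted return, which credits the rounds completed before failure. Theorem~\ref{thm:modular} applies to that return directly.
\end{rem}

\subsection{Model-free Implementation}

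Partition $Z$ into $M$ cells, and let the actor store one action for each monitor state and cell. Call the partition \emph{$h$-fine} if the following holds for every $q$, every action within distance $\sqrt h/\beta$ of $A$, and all $z,z'$ in one cell: the transition laws from $(q,z)$ and $(q,z')$ differ by at most $h$ in total variation.

Since the monitor is software, it can be started in any state. In iteration $j$, do the following for each $q\in\cQ$.
\begin{enumerate}
\item Run $n$ independent episodes of $\pi_j$, with $s_0\sim\mu_0$ and the monitor started in $q$.
\item In each episode, choose one step of the first period uniformly. At that step add $(\sqrt h/\beta)\zeta$ to the action, where $\zeta$ is uniform on the unit sphere. Record the current cell and the vector $\hat g=(m\beta/\sqrt h)\,\zeta\,\one\{\text{the outcome is }\top\}$.
\item In a cell with $n'$ records, apply \eqref{eq:update} with step size $\lambda=\min\{1,Mn'/n\}$ and with the average of the recorded vectors in place of $g_j$. Leave cells without records unchanged.
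\end{enumerate}

\begin{thm}\label{thm:sample}
Let Assumptions~\ref{as:noise} and~\ref{as:mix} hold, and let $\alpha\in(0,1)$. Suppose that the partition is $h$-fine with $0<h\le(4mk^2\bar H)^{-2}$, and that $n\ge\big(k|\cQ|M/(h\alpha)\big)^2$. Then, with probability at least $1-\alpha$, the actor after $k$ iterations satisfies \eqref{eq:main} for every $\xi$.
\end{thm}

The proof is given in Appendix~\ref{app:sample}. Consider \eqref{eq:euler} on a fixed $d$-dimensional torus with Lipschitz $f$ and $G$. For equal readings and phases, the total variation distance is $O(\sqrt N|s-s'|)$, so $M=O(|\Sigma|N(\sqrt N/h)^d)$ cells suffice. For discounted rewards, put $\bar T=1/(1-\max\gamma)$ and $N=\lceil36K^4\bar T/\varepsilon^2\rceil$. The method then finds an $\varepsilon$-optimal deterministic controller from a number of episodes polynomial in $|\cQ|$, $|\Sigma|$, $\bar T$, $1/\varepsilon$ and $1/\alpha$.

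\section{Case Studies}

The two examples below show that neither modular replay nor the first term of Theorem~\ref{thm:global} can be dispensed with. Both use exact updates.

\subsection{Modular versus Shared Replay}

Let $S=\R/20\mathbb Z$, $A=[0,1]$ and $y=a/\sqrt N+w$. The plant moves to $y/\sqrt N$ at phase $0$, and to $s+y/\sqrt N$ at the other phases. Each period is thus a new positioning trial. It ends at the average action plus a standard Gaussian, modulo $20$. Both assumptions hold with $K=\Lambda=1$.

A reading is \emph{green} if $s\in(0,10)$. The formula $\phi_n$ requires that at least three quarters of $\ell_1,\ldots,\ell_n$ be green. In period $t\le n+1$, the monitor state is $(t,c)$, where $c$ counts the green readings among $\ell_1,\ldots,\ell_{t-1}$. We set $(R,\gamma)=(0,1)$ for $t\le n$, and $(R,\gamma)=(\one\{c\ge3n/4\},0)$ for $t=n+1$. Then $U=\Pr(\phi_n)$, $T=n+2$ and $|\cQ|=O(n^2)$. Let $\nu$ be uniform on $Z$.

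\begin{thm}\label{thm:shared}
In this example let $N=n^2$ and $\pi_0\equiv0$. Let the data in iteration $j$ be any mixture of the normalized occupation measures of $\pi_0,\ldots,\pi_j$.
\begin{enumerate}
\item[(a)] With modular replay, $\eta_j=1$ and $k=n^6$, we have $\Pr^{\pi_k}(\phi_n)\to1$ as $n\to\infty$.
\item[(b)] With shared replay, $\Pr^{\pi_k}(\phi_n)\le e^{-n/21}$ whenever $\sum_{j<k}\eta_j\le e^{n/42}/(144n^2)$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Under the constant action $1$, the readings $\ell_1,\ldots,\ell_n$ are independent and green with probability at least $0.84$. This policy satisfies $\phi_n$ with probability tending to one. Both terms of \eqref{eq:main} tend to zero.

(b) Call an actor \emph{weak} if all its values are at most $1/4$. Suppose that $\pi_0,\ldots,\pi_j$ are weak. Under each of them, given the history up to a reading, the next reading is green with probability at most
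\[
\Pr(w>-1/4)+\Pr(w<-10)<0.6 .
\]
Hence $2^{\one\{\text{green}\}}$ has conditional mean at most $1.6$. Let $x$ have monitor state $q=(t,c)$. Markov's inequality, with $\ell_t$ and $\ell_{t+1}$ both counted as green in the second bound, gives
\[
\rho_j(q)\le2^{-c}\,1.6^{(t-1)^+},\qquad V^{\pi_j}(x)\le2^{\,c+2-3n/4}\,1.6^{(n-t-1)^+}.
\]
Since $1.6\cdot2^{-3/4}<e^{-1/21}$, we get $\rho_j(q)V^{\pi_j}(x)\le4e^{-n/21}$. In the same way, $U(\pi_j)\le e^{-n/21}$.

Given the monitor state and the phase, the plant state contains a fresh Gaussian increment of variance at least $1/N$. Its density relative to the uniform law on $S$ is therefore at most $20\sqrt{N/(2\pi)}+1\le9\sqrt N$. There are two letters, so $d\rho_{j,q}/d\nu\le18\sqrt N$.

By Lemma~\ref{lem:gauss}(a), $\beta^{-2}|g_j|\le\sqrt{NV^{\pi_j}}$. Consequently,
\[
|\pi_{j+1}(x)-\pi_j(x)|\le18\,\eta_jN\rho_j(q)\sqrt{V^{\pi_j}(x)}\le36\,\eta_jNe^{-n/42}.
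\]
Under the stated condition these bounds sum to at most $1/4$. By induction, $\pi_0,\ldots,\pi_k$ are all weak.
\end{proof}

\begin{rem}
Theorem~\ref{thm:shared} counts gradient steps with exact data distributions. Filling the buffer of a rare module from $q_0$ alone can take many episodes. This is why Theorem~\ref{thm:sample} restarts the monitor.
\end{rem}

\subsection{Sharpness of the Limiting Error}

\begin{thm}\label{thm:tight}
For every $\kappa\in(0,1]$ and integer $n\ge1$, there is a reach-avoid task on a plant satisfying Assumption~\ref{as:noise}, with $N=1$ and $A=[-\kappa/3,2\kappa/3]$, that has the following property. Some policy $\xi$ has $H\le3n^2$, and
\[
U(\xi)-U(\pi_k)\ge\tanh(\kappa^2n/30)
\]
for every initial actor with negative values, all step sizes $\lambda_j:X\to[0,1]$, and all $k$.
\end{thm}

\begin{proof}
The plant is a walk on $\{-n,\ldots,n\}$ started at $0$, with the goal at $n$ and the obstacle at $-n$. Let $y=a+w$, so that $\beta=1$. The walk moves up if $|y|>c$ and down otherwise. The monitor ends the episode, with the corresponding outcome, two steps after an endpoint is reached. There is no other discounting.

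Put $p(a)=\Pr(|a+w|>c)$, and choose $c$ so that $p(\kappa/2)=1/2$. Then $c\in(1/2,1)$. With $\varphi$ the standard Gaussian density, for $0\le a\le2/3$ we have
\[
p'(a)=2\varphi(c)e^{-a^2/2}\sinh(ca)\ge a/4 .
\]
Integrating gives $p(2\kappa/3)\ge\frac12+\frac{\kappa^2}{60}$ and $p(\kappa/3)\le\frac12-\frac{\kappa^2}{60}$.

A walk with constant upward probability $(1+\epsilon)/2$, where $\epsilon\neq0$, reaches the goal with probability $\frac12+\frac12\tanh(n\operatorname{artanh}\epsilon)$. Its expected duration is $n\tanh(n\operatorname{artanh}\epsilon)/\epsilon\le n^2$. The policy $\xi\equiv2\kappa/3$ therefore has $H\le n^2+2\le3n^2$ and $U(\xi)\ge\frac12+\frac12\tanh(\kappa^2n/30)$.

Every action-value function is even in $a$, so its derivative vanishes at $0$. Lemma~\ref{lem:gauss}(a) gives $|g_j(x)|\le|\pi_j(x)|/\sqrt2$. A negative action thus stays in $[-\kappa/3,0)$ forever, and the upward probability under $\pi_k$ is at most $p(\kappa/3)$ in every state.

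The success probability of the walk with constant upward probability $p(\kappa/3)$ is increasing in the position. It is therefore a supermartingale under $\pi_k$, which gives $U(\pi_k)\le\frac12-\frac12\tanh(\kappa^2n/30)$.
\end{proof}

Together with Theorem~\ref{thm:global}, this determines the worst limiting error of \eqref{eq:update} with $\lambda_j\equiv1$. For $\kappa\le1$ and $H\ge3$, over all plants satisfying Assumption~\ref{as:noise} and all competitors of expected duration at most $H$, it is $\Theta(\min\{1,\kappa^2\sqrt H\})$.

\section{Conclusions}

Under Gaussian actuator noise, the deterministic actor update approaches the global optimum up to an error of sharp order $\kappa^2\sqrt H$, which a faster control loop removes. When the passive plant mixes, one buffer per automaton state gives a polynomial rate for every task in terms of its duration, whereas a shared buffer can be exponentially slow. The analysis treats the actor as a function or as a table over cells. Whether gradient training of a given neural network meets the tolerance of Theorem~\ref{thm:global} remains open, as does the treatment of $\epsilon$-transitions as learned actions.

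\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

Since $H\ge1$, we may assume that $\kappa\le1$. Write $V_j=V^{\pi_j}$ and
\[
\Adv_j(x,a)=Q^{\pi_j}(x,a)-V_j(x),\qquad \sigma_j(x,a)^2=P_a(V_j^2)(x)-(P_aV_j(x))^2 .
\]
By \eqref{eq:dynkin}, $U(\xi)-U(\pi_j)=\occ{\Adv_j}$. We will bound
\[
\Gamma=\frac1k\sum_{j<k}\occ{\Adv_j^+},
\]
which is finite because $\Adv_j\le1$.

\textbf{Step 1: the gain of one update.} Put $r_j(x)=\Adv_j(x,\pi_{j+1}(x))+\varepsilon_0$. If $\lambda_j(x)>0$, the right side of \eqref{eq:update} maximizes
\[
a\mapsto g_j\cdot(a-\pi_j)-\frac{\beta^2}{2\lambda_j}|a-\pi_j|^2
\]
over $A$. By Lemma~\ref{lem:gauss}(a) and $\lambda_j\le1$, this quadratic is a lower bound for $\Adv_j(x,\cdot)$. The function $\Adv_j(x,\cdot)$ is also $\beta$-Lipschitz, so the permitted error costs at most $\varepsilon_0$.

Evaluate the quadratic at $\pi_j+\epsilon(a-\pi_j)$, where $a\in A$ and $\epsilon\in[0,1]$. This gives
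\begin{equation}
r_j\ge\epsilon\,g_j\cdot(a-\pi_j)-\frac{\epsilon^2\kappa^2}{2\lambda_j}.
\label{eq:gain}
\end{equation}
Taking $\epsilon=0$ shows that $r_j\ge0$. Where $\lambda_j=0$, the Lipschitz bound gives $r_j\ge0$ directly.

\textbf{Step 2: the total gain.} Telescoping along the trajectories of $\pi_{j+1}$ gives
\[
0\le v_j(x):=\E_x^{\pi_{j+1}}\sum_{t<\tau}r_j(x_t)=V_{j+1}(x)-V_j(x)+\varepsilon_0\,\E_x^{\pi_{j+1}}\tau .
\]
Since $\varepsilon_0\bar H=k^{-2}$, we have $V_k\ge V_j-1/k$ for all $j<k$. Hence
\begin{equation}
U(\xi)-U(\pi_k)\le\Gamma+1/k .
\label{eq:last}
\end{equation}
We also have $\sum_jv_j\le2$. Put $C=(1+\kappa^2H)\ln(ek)$. Lemma~\ref{lem:transfer}, applied to $r_j/2$, yields
\begin{equation}
\sum_{j<k}\occ{r_j}\le4eC\le11\,C .
\label{eq:total}
\end{equation}

\textbf{Step 3: the advantage of the competitor.} Let $\epsilon=\sqrt{u/k}$. Where $\lambda_j\ge u$, use \eqref{eq:gain} and the second inequality of Lemma~\ref{lem:gauss}(b). Elsewhere, use the first inequality of that lemma. In both cases, for every $a\in A$,
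\[
\Adv_j^+\le\frac{r_j}{\epsilon}+\frac{\epsilon\kappa^2}{2u}+\sqrt2\,\big(\kappa^2+\kappa\,\one\{\lambda_j<u\}\big)\sigma_j .
\]
Apply $\occ{\cdot}$ and average over $j$. By \eqref{eq:total} and the Cauchy--Schwarz inequality,
\begin{equation}
\Gamma\le c_1+c_2\Big(\frac1k\sum_{j<k}\occ{\sigma_j^2}\Big)^{1/2},\qquad
c_1=\frac{11.5\,C}{\sqrt{uk}},\quad c_2=\sqrt2\,\big(\kappa^2\sqrt H+\kappa\sqrt{\omega H}\big).
\label{eq:gamma}
\end{equation}

\textbf{Step 4: the total variance.} Let $W_j=1-V_j\in[0,1]$. Then
\[
P_a(W_j^2)-W_j^2=\sigma_j^2-2W_j\Adv_j+\Adv_j^2\ge\sigma_j^2-2\Adv_j^+ .
\]
Applying \eqref{eq:dynkin} to $W_j^2$ gives $\occ{\sigma_j^2}\le1+2\occ{\Adv_j^+}$. Substituting this into \eqref{eq:gamma}, we obtain
\[
\Gamma\le c_1+c_2\sqrt{1+2\Gamma}\le c_1+c_2(1+\Gamma).
\]
If $c_2>1/2$, the bound in the theorem exceeds one and there is nothing to prove. Otherwise $\Gamma\le2c_1+2c_2$. The theorem follows from \eqref{eq:last}, since $2\sqrt2\le3$ and $1/k\le C/\sqrt{uk}$. \qed

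\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}

We verify the hypotheses of Theorem~\ref{thm:global} on an event of probability at least $1-\alpha$. Let $u=k^{-3/5}$, and note that $\sqrt h\le\varepsilon_0/(4m)$. Fix an iteration $j$ and a module $q$, and condition on the earlier iterations.

\textbf{Bias.} Let $a$ be the action stored in a cell, let $z$ be any point of that cell, and put $\varsigma=\sqrt h/\beta$. Given that a record is taken at a point $z'$ of the cell, its mean is
\[
\frac m\varsigma\,\E\big[Q^{\pi_j}((q,z'),a+\varsigma\zeta)\,\zeta\big].
\]
Replacing $z'$ by $z$ changes this vector by at most $mh/\varsigma=m\beta\sqrt h$. By the divergence theorem, the resulting vector is the average of $\nabla_aQ^{\pi_j}((q,z),\cdot)$ over the ball of radius $\varsigma$ around $a$. This is the one-point estimator of \cite{Flaxman}. By Lemma~\ref{lem:gauss}(a), that average is within $\beta\sqrt h$ of $g_j(q,z)$. The total bias is at most $2m\beta\sqrt h\le\beta\varepsilon_0/2$.

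\textbf{Sampling error.} Condition also on the cells of the $n$ records. The $n'$ records in a given cell are independent and have norm at most $m\beta/\sqrt h$. Let $Y$ be the deviation of their average from its mean. Since $\lambda^2\le\lambda\le Mn'/n$, Chebyshev's inequality gives
\[
\Pr\big(\lambda|Y|>\beta\varepsilon_0/2\big)\le\frac{4m^2M}{h\,n\,\varepsilon_0^2}\le\frac{M}{4h^2n}.
\]
There are $k|\cQ|M$ combinations of an iteration, a module and a cell, so the total failure probability is at most $\alpha/2$. Outside this event, every update is within $\varepsilon_0/\beta$ of \eqref{eq:update} at every state.

\textbf{Coverage.} The law $\rho_{j,q}$ of the recorded point is admissible, because the perturbation is applied only after that point is reached. Let $E$ be the union of the cells with $\lambda<u$. Each of them has empirical mass below $u/M$, so $E$ has empirical mass at most $u$.

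The expected $\ell^1$ distance between the empirical and true cell probabilities is at most $\sqrt{M/n}$. By Markov's inequality, $\rho_{j,q}(E)\le2u$ except with probability $\sqrt{M/n}/u$. Summed over iterations and modules, this is at most $h\alpha/u\le\alpha/2$.

On the remaining event, Lemma~\ref{lem:cover} shows that Theorem~\ref{thm:global} applies to every $\xi$ with $\omega=\Lambda^2e^{10K^2}(2u)^{2/3}$. The calculation in the proof of Theorem~\ref{thm:modular} then gives \eqref{eq:main}, because $\frac32\cdot2^{1/3}+24\le26$. \qed

\end{document}
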